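\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Oracle Property and Strong Stability of
Likelihood Adaptively Modified Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

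\begin{abstract}
A short proof is given of the main theorem of Feng, Li and Ying on
likelihood adaptively modified penalties in generalized linear models. It
rests on the convexity of the derivative of the penalty. A chord inequality
for this derivative shows that all solutions of the first-order conditions
are root-$n$ consistent. Model selection consistency, uniqueness and
asymptotic normality then take a few lines each, and strong asymptotic
stability follows by compactness. Convexity of the penalized criterion is not
used, even locally, and the restriction on the concavity parameter is thereby
relaxed.
\end{abstract}

\section{Introduction}

Variable selection by penalized likelihood began with criteria that charge
for the number of parameters \citep{aic,bic}. Continuous penalties, such as
LASSO \citep{lasso}, SCAD \citep{FanLi} and MCP \citep{MCP}, avoid the search
over subsets. The last two also reduce the bias in large coefficients, but
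they are nonconvex. The criterion may then have several local minimizers, and
the fit may react sharply to a small change in the data, a concern about
model selection that goes back to \cite{Breiman}.

\cite{FLY} proposed the likelihood adaptively modified penalty (LAMP), which
is built from the cumulant function of a generalized linear model. Their
Theorem 1 asserts that the LAMP estimator is consistent, asymptotically
normal, model selection consistent and strongly asymptotically stable. Their
proof first produces one good local minimizer by the method of \cite{FanLi}.
A separate perturbation argument shows that all local minimizers are close
together, and local convexity of the criterion is then invoked to make them
coincide. Eight intermediate conditions link these parts.

There is also a general theory, aimed at high-dimensional problems.
\cite{KimKwon} and \cite{ZZ} gave conditions for uniqueness of local, or
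sparse local, solutions. \cite{LW15} tested the first-order condition in the
direction of the true parameter and showed that every stationary point has
error at most of the order of the penalty level $\lambda$, for a fixed number
of signals. To recover the support, \cite{LW17} added a primal-dual witness
construction: solve the problem on the true support, verify strict dual
feasibility, and exclude all other stationary points. \cite{GN} also pass
through a restricted problem in their theory of penalized estimating
equations. In the last two papers, uniqueness relies on a bound on the
maximum concavity of the penalty.

The objective of this paper is to prove the theorem of \cite{FLY} with no
restricted problem, no witness and no local convexity. We start from the
inequality of \cite{LW15} and add one observation. The derivative of a LAMP
is positive and convex, so its chords through a point $t>0$ have slope at
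most $\lambda/t$ in absolute value, however concave the penalty is at the
origin. This brings the error of \emph{every} solution down from order
$\lambda$ to order $n^{-1/2}$ in one step. At that scale the sparsity
argument of \cite{FanLi} applies to all solutions at once, and the same chord
bound shows that there is only one.

The other devices are borrowed. Comparing two local solutions, with the
concavity measured at a point rather than globally, is an idea of \cite{ZZ}.
Bounding the Hessian by an average that does not involve the parameter is as
in \cite{GN}. The step from uniqueness to continuity in the data is the
compactness argument familiar from the maximum theorem \citep{Berge}. No
result of these works is assumed. The only limit theorems needed are the law
of large numbers, the central limit theorem and Slutsky's theorem.

Section 2 describes the model and the penalty. Section 3 reduces stability to
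uniqueness and states the theorem, and Section 4 contains a brief discussion.
The proofs are given in full in the Appendix.

\section{Likelihood adaptively modified penalty}

We adopt the setting of \cite{FLY}. The data $\mZ_n$ consist of $n$
independent copies $(\bX_i,Y_i)$ of $(\bX,Y)$, where
$\bX=(X_0,X_1,\dots,X_p)^T$ and $X_0\equiv1$. Given $\bX$, the response has
density
\[
h(y)\exp\Big[\frac{y\xi-g(\xi)}{\varphi}\Big],\qquad \xi=\bX^T\btheta_0,
\]
and hence mean $g'(\xi)$ and variance $\varphi g''(\xi)$. The parameter
$\btheta=(\alpha,\beta_1,\dots,\beta_p)^T$, with coordinates numbered
$0,\dots,p$, ranges over a compact convex set $\bTheta$ whose interior
contains the true value $\btheta_0$. The true slopes satisfy
$\beta_{j,0}\ne0$ for $1\le j\le q$ and $\beta_{j,0}=0$ for $j>q$. Put
$A=\{0,1,\dots,q\}$ and $\zeta_1=\min_{1\le j\le q}|\beta_{j,0}|$. If $q=0$,
terms involving $\zeta_1$ are to be dropped. The model is fixed as
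$n\to\infty$.

For a constant $\alpha_1\le0$ and tuning parameters $\lambda,\lambda_0>0$,
both of which may depend on $n$, the LAMP is
\[
p_\lambda(t)=\frac{\lambda^2}{g'(\alpha_1)\lambda_0}
\Big[g(\alpha_1)-g\Big(\alpha_1-\frac{\lambda_0}{\lambda}t\Big)\Big],
\qquad t\ge0 .
\]
The function $g$ is smooth, with $g''>0$, on an open interval that contains
all its arguments, namely $(-\infty,\alpha_1]$ and the values $\bx^T\btheta$
for $\btheta\in\bTheta$ and $\bx$ in the support of $\bX$. Differentiation
gives
\begin{equation}\label{eq:deriv}
p'_\lambda(t)=\lambda\,\frac{g'(\alpha_1-\lambda_0t/\lambda)}{g'(\alpha_1)},
\qquad p'_\lambda(0)=\lambda,\qquad
\kappa\triangleq-p''_\lambda(0)=\frac{\lambda_0g''(\alpha_1)}{g'(\alpha_1)} .
\end{equation}
The LAMP estimator $\hat\btheta$ is any (measurably chosen) local minimizer
on $\bTheta$ of
\[
M_n(\mZ_n,\btheta)=L(\btheta)+\sum_{j=1}^pp_\lambda(|\beta_j|),\qquad
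L(\btheta)=\frac1n\sum_{i=1}^n[g(\bX_i^T\btheta)-Y_i\bX_i^T\btheta].
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector or vectorized matrix,
$\|\cdot\|_1$ for the $L_1$ norm, and
$\mR=\E[g''(\bX^T\btheta_0)\bX\bX^T]$. A subscript $A$ selects the
coordinates in $A$.

\section{Theoretical properties}
\subsection{Asymptotic stability}

Let $D_n(\epsilon)$ be the diameter of the set of all local minimizers of all
the functions $M_n(\mZ_n+\mE_n,\cdot)$, where $\|\mE_n\|<\sqrt n\,\epsilon$
and $\mZ_n+\mE_n$ lies in the support of $\mZ_n$.

\begin{definition}[\citealp{FLY}]
Strong asymptotic stability holds if
\[
\lim_{n\to\infty}\P\Big(\limsup_{\epsilon\to0}D_n(\epsilon)=0\Big)=1 .
\]
\end{definition}

The limit in $\epsilon$ is taken with the sample held fixed, so it can be
handled without probability. A limit of local minimizers need not be a local
minimizer, however. We therefore work with two first-order conditions that do
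pass to the limit.

\begin{definition}
A point $\btheta\in\bTheta$ is a candidate for the data $\mZ_n$ if
\begin{equation}\label{eq:F1}
\nabla L(\btheta)^T(\btheta-\btheta_0)\le
\sum_{j=1}^qp'_\lambda(|\beta_j|)\,|\beta_j-\beta_{j,0}|
\end{equation}
and, in case $\btheta$ is interior to $\bTheta$,
\begin{equation}\label{eq:F2}
\partial_0L(\btheta)=0,\qquad
\partial_jL(\btheta)=-p'_\lambda(|\beta_j|)\sgn(\beta_j)
\quad\text{whenever }\beta_j\ne0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stab}
Fix $n$ and $\mZ_n$, and suppose that $p'_\lambda\ge0$. Every local minimizer
is a candidate, and at least one exists. If there is only one candidate, then
$D_n(\epsilon)\to0$ as $\epsilon\to0$.
\end{lemma}

\subsection{Asymptotic properties}

The regularity conditions are those of \cite{FLY}, with their numbering.
\begin{enumerate}
\item[(C6)] $B\triangleq\sup_{\btheta\in\bTheta,\,0\le k\le3}
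\E[\|\bX\|^k|g^{(k)}(\bX^T\btheta)|]<\infty$, and\\
$\inf_{\btheta\in\bTheta}\lambda_{\min}\{\E[g''(\bX^T\btheta)\bX\bX^T]\}>0$.
\item[(C7)] On $(-\infty,\alpha_1)$, $g'$ is positive and $g''$ is
increasing; $g'(\xi)\to0$ as $\xi\to-\infty$.
\item[(C8)] $\lambda\to0$, $\sqrt n\lambda\to\infty$ and
$\sqrt n\lambda g'(\alpha_1-\lambda_0\zeta_1/\lambda)\to0$.
\item[(C9)] Almost surely,
$\displaystyle\lambda_{\min}\{\E[\bX\bX^T]\}>
\frac{\lambda_0g''(\alpha_1)}{|g'(\alpha_1)|}\,\frac1{g''(\bX^T\btheta_0)}$.
\end{enumerate}
By \eqref{eq:deriv}, the last part of (C8) says that
$p'_\lambda(\zeta_1)=o(n^{-1/2})$.

\begin{theorem}\label{thm:main}
Under (C6)--(C9), the criterion $M_n(\mZ_n,\cdot)$ has exactly one local
minimizer with probability tending to one, and the following hold.
\begin{enumerate}
\item (Parameter estimation consistency)
$\|\hat\btheta-\btheta_0\|=O_p(n^{-1/2})$.
\item (Model selection consistency)
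$\P(\sgn\hat\beta_j=\sgn\beta_{j,0}\text{ for all }j)\to1$.
\item (Asymptotic normality)
$\sqrt n(\hat\btheta-\btheta_0)_A\to N(0,\varphi\mR_{AA}^{-1})$ in
distribution.
\item (Stability) Strong asymptotic stability holds.
\end{enumerate}
The same is true if (C9) is replaced by the weaker condition
$\lambda_0=o(\sqrt n\lambda)$.
\end{theorem}

The shape of the penalty enters the proof through a tangent and a chord.

\begin{lemma}\label{lem:pen}
Under (C7), $p'_\lambda$ is positive and decreasing, and for all $s\ge0$ and
$t>0$,
\begin{align}
p'_\lambda(s)&\ge\lambda-\kappa s,\label{eq:tangent}\\
|p'_\lambda(s)-p'_\lambda(t)|&\le\frac{\lambda}{t}\,|s-t| .\label{eq:chord}
\end{align}
\end{lemma}

\begin{remark}
\cite{FLY} write the normal limit with a bias vector, whose nonzero entries
are $\pm p'_\lambda(|\beta_{j,0}|)$, and with $p''_\lambda(|\beta_{j,0}|)$
added to the diagonal of the information matrix, $1\le j\le q$. By Lemma
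\ref{lem:pen} these are bounded in absolute value by
$p'_\lambda(\zeta_1)=o(n^{-1/2})$ and $\lambda/\zeta_1=o(1)$, respectively.
Including them does not change the limit.
\end{remark}

\begin{remark}
Convexity of $\bTheta$ is tacit in \cite{FLY}, whose proofs take convex
combinations of its points. Some such assumption is needed, since an isolated
point is always a local minimizer relative to $\bTheta$. If local minimality
is instead tested on full Euclidean balls, any compact $\bTheta$ will do: our
proof uses (C6) only near $\btheta_0$, so it applies to the convex hull of
$\bTheta$.
\end{remark}

For logistic regression, (C9) fails whenever $\bX^T\btheta_0$ is unbounded.
The last sentence of Theorem \ref{thm:main} covers this case and gives the
following result, which contains Corollary 1 of \cite{FLY}. Here $a\ll b$
means $a/b\to0$.

\begin{corollary}\label{cor}
Let $g(\xi)=\log(1+e^\xi)$. If $\E\|\bX\|^3<\infty$, $\E[\bX\bX^T]$ is
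nonsingular, $\lambda_0=O(1)$ and $n^{-1/2}\ll\lambda\ll\lambda_0/\log n$,
then the conclusions of Theorem \ref{thm:main} hold.
\end{corollary}

\section{Discussion}

A LAMP is most concave at the origin, and a proof through convexity of the
criterion has to offset that concavity by the curvature of the likelihood.
The present proof never compares the two. The null coordinates of all
candidates are shown to vanish before uniqueness is considered, and near the
signals the concavity is only $O(\lambda)$. The argument applies unchanged to
any penalty whose derivative is nonnegative, nonincreasing and convex, with
$p'_\lambda(0)=\lambda$, provided that $n^{-1/2}\ll\lambda\ll1$,
$\sqrt n\,p'_\lambda(\zeta_1)\to0$ and $|p''_\lambda(0+)|=o(\sqrt n\lambda)$.
MCP is an example.

Treating perturbations by compactness also removes the need for the loss to
be Lipschitz in the data, which is Condition (C2) of \cite{FLY}. That
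condition is used in their proof but does not follow from (C6)--(C9). For
instance, take Poisson regression with one half-normal covariate,
$\btheta_0=(0,1)^T$, $\lambda=n^{-1/4}$ and a small constant $\lambda_0$.
Then (C6)--(C9) hold, while the loss at $\btheta_0$ and $y=0$ is $e^{x_1}$.

Like the original theorem, ours concerns a fixed number of covariates. It
does not replace the high-dimensional results mentioned in Section 1.

\appendix
\section{General results}

Three facts about the unpenalized likelihood are needed. Let
$\bS_n=\nabla L(\btheta_0)$.

\begin{lemma}\label{lem:lik}
Under (C6), the following hold.
\begin{enumerate}
\item[(a)] $\sqrt n\,\bS_n\to N(0,\varphi\mR)$ in distribution.
\item[(b)] There is a constant $c>0$ such that, with probability tending to
one,
\[
[\nabla L(\btheta)-\nabla L(\btheta')]^T(\btheta-\btheta')\ge
c\|\btheta-\btheta'\|^2\quad\text{for all }\btheta,\btheta'\in\bTheta .
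\]
\item[(c)] $\Delta_n\triangleq\sup_{\|\bu\|_1\le n^{-1/4}}
\|\nabla^2L(\btheta_0+\bu)-\mR\|\to0$ in probability.
\end{enumerate}
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
A global minimizer exists by compactness. Let $\btheta$ be any local
minimizer and $\bu=\btheta-\btheta_0$. Condition \eqref{eq:F2} is the
vanishing of partial derivatives at an interior minimum. For \eqref{eq:F1},
note that $t\mapsto M_n(\mZ_n,\btheta-t\bu)$ has a nonnegative right
derivative at $0$. The loss contributes $-\nabla L(\btheta)^T\bu$ to it. A
penalty term with $j\le q$ contributes at most $p'_\lambda(|\beta_j|)|u_j|$,
even if $\beta_j=0$. A term with $j>q$ equals $p_\lambda((1-t)|\beta_j|)$ and
contributes at most $0$.

Suppose that $\hat\btheta$ is the only candidate but
$D_n(\epsilon)\not\to0$. Then there are perturbations $\mE^{(k)}\to0$ and
local minimizers $\btheta^{(k)}$ of $M_n(\mZ_n+\mE^{(k)},\cdot)$ that stay
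away from $\hat\btheta$. Along a subsequence,
$\btheta^{(k)}\to\btheta\ne\hat\btheta$. Each $\btheta^{(k)}$ is a candidate
for its own data, and $\nabla L$ is jointly continuous in the data and the
parameter, so \eqref{eq:F1} passes to the limit. So does \eqref{eq:F2},
because being interior and having $\beta_j\ne0$ are open conditions. Thus
$\btheta$ is a second candidate for $\mZ_n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pen}]
On $(-\infty,\alpha_1]$ the function $g'$ is positive, increasing and convex.
By \eqref{eq:deriv}, $p'_\lambda$ is positive, decreasing and convex. It lies
above its tangent at $0$, which is \eqref{eq:tangent}. Among its chords
through $t$, the one from $0$ has the least slope, so for $s\ne t$,
\[
0\ge\frac{p'_\lambda(t)-p'_\lambda(s)}{t-s}
\ge\frac{p'_\lambda(t)-\lambda}{t}\ge-\frac\lambda t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lik}]
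(a) $\bS_n$ is the average of the independent, identically distributed
vectors $[g'(\bX_i^T\btheta_0)-Y_i]\bX_i$, which have mean $0$ and covariance
$\varphi\mR$.

(b) Let $w(\bx)=\min_{\btheta\in\bTheta}g''(\bx^T\btheta)$, so that
$0<w(\bx)\le g''(\bx^T\btheta_0)$. The matrix $W=\E[w(\bX)\bX\bX^T]$ is
finite. It is positive definite, since $\bv^TW\bv=0$ forces $\bv^T\bX=0$
almost surely and so $\bv^T\mR\bv=0$. For every $\btheta\in\bTheta$,
\[
\nabla^2L(\btheta)=\frac1n\sum_{i=1}^ng''(\bX_i^T\btheta)\bX_i\bX_i^T
\succeq\frac1n\sum_{i=1}^nw(\bX_i)\bX_i\bX_i^T ,
\]
and the right side tends to $W$ by the law of large numbers. Take
$c=\lambda_{\min}(W)/2$ and integrate along the segment from $\btheta'$ to
$\btheta$.

(c) Let $r=n^{-1/4}$, with $n$ so large that $\btheta_0+\bu\in\bTheta$
whenever $\|\bu\|_1\le r$. If $x_k$ is a coordinate of $\bx$ of largest
absolute value, then $\bx^T\bu=\tau x_k$ for some $|\tau|\le r$. Integrating
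in the $k$th coordinate direction $\be_k$, and then bounding by the sum over
all directions, gives
\[
|g''(\bx^T(\btheta_0+\bu))-g''(\bx^T\btheta_0)|\le
\|\bx\|\sum_{j=0}^p\int_{-r}^r|g'''(\bx^T(\btheta_0+t\be_j))|\,dt .
\]
The right side is free of $\bu$. Multiply by $\|\bx\bx^T\|=\|\bx\|^2$ and
take expectations. By (C6),
\[
\E\sup_{\|\bu\|_1\le r}\|\nabla^2L(\btheta_0+\bu)-\nabla^2L(\btheta_0)\|
\le2(p+1)Br\to0 .
\]
Finally, $\nabla^2L(\btheta_0)\to\mR$ by the law of large numbers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $X_0\equiv1$, we have $\lambda_{\min}\{\E[\bX\bX^T]\}\le1$, and (C9)
gives $\kappa\le\E g''(\bX^T\btheta_0)\le B$. As $\kappa$ is a fixed positive
multiple of $\lambda_0$ and $\sqrt n\lambda\to\infty$, it suffices to assume
$\kappa=o(\sqrt n\lambda)$. We work on the event in Lemma \ref{lem:lik}(b),
with $n$ so large that $\lambda/\zeta_1<c/2$.

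\medskip\noindent
Part 1 (Parameter estimation consistency). Let $\btheta=\btheta_0+\bu$ be any
candidate. The chord bound \eqref{eq:chord} with
$t=|\beta_{j,0}|\ge\zeta_1$ gives
\begin{equation}\label{eq:signal}
p'_\lambda(|\beta_j|)\le p'_\lambda(\zeta_1)+\frac{\lambda}{\zeta_1}|u_j|,
\qquad1\le j\le q .
\end{equation}
By Lemma \ref{lem:lik}(b), \eqref{eq:F1} and \eqref{eq:signal},
\[
c\|\bu\|^2\le[\nabla L(\btheta)-\bS_n]^T\bu\le
\big[\|\bS_n\|+\sqrt q\,p'_\lambda(\zeta_1)\big]\|\bu\|
+\frac{\lambda}{\zeta_1}\|\bu\|^2 .
\]
Hence, by Lemma \ref{lem:lik}(a) and (C8),
\[
\|\bu\|\le a_n\triangleq
\frac2c\big[\|\bS_n\|+\sqrt q\,p'_\lambda(\zeta_1)\big]=O_p(n^{-1/2}).
\]
This applies to $\hat\btheta$ by Lemma \ref{lem:stab}. Moreover, $a_n$ does
not depend on the candidate. So, with probability tending to one, every
candidate is interior to $\bTheta$, has $\sgn\beta_j=\sgn\beta_{j,0}$ and
$|\beta_j|\ge\zeta_1/2$ for $1\le j\le q$, and has $\|\bu\|_1\le n^{-1/4}$.
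We restrict attention to this event. Integrating the Hessian from $\btheta_0$
to $\btheta$ and using Lemma \ref{lem:lik}(c), we obtain for every candidate
\begin{equation}\label{eq:linear}
\|\nabla L(\btheta)-\bS_n-\mR\bu\|\le\Delta_na_n=o_p(n^{-1/2}).
\end{equation}

\medskip\noindent
Part 2 (Model selection consistency). If some candidate has $\beta_j\ne0$ for
some $j>q$, then $|\beta_j|\le a_n$, and \eqref{eq:tangent}, \eqref{eq:F2}
and \eqref{eq:linear} give
\[
\lambda\le\kappa a_n+|\partial_jL(\btheta)|
\le\|\bS_n\|+(\kappa+\|\mR\|+\Delta_n)a_n .
\]
The right side is $o_p(\lambda)$, so this has probability tending to zero. We
discard that event. All candidates now have the true signs, zeros included.

\medskip\noindent
Part 3 (Asymptotic normality). By \eqref{eq:F2} and \eqref{eq:signal}, for
$j\in A$,
\[
|\partial_jL(\hat\btheta)|\le p'_\lambda(\zeta_1)+\lambda a_n/\zeta_1
=o_p(n^{-1/2}).
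\]
Since $\hat\btheta-\btheta_0$ vanishes outside $A$, \eqref{eq:linear} becomes
$\mR_{AA}(\hat\btheta-\btheta_0)_A=-(\bS_n)_A+o_p(n^{-1/2})$. The limit
follows from Lemma \ref{lem:lik}(a) and Slutsky's theorem.

\medskip\noindent
Part 4 (Uniqueness and stability). Let $\btheta$ and $\btheta'$ be
candidates and $\bv=\btheta-\btheta'$. They have the same signs, and $\bv$
vanishes outside $A$. Subtract their equations \eqref{eq:F2} and use
\eqref{eq:chord} with $t=|\beta'_j|\ge\zeta_1/2$ to get
\[
c\|\bv\|^2\le[\nabla L(\btheta)-\nabla L(\btheta')]^T\bv
\le\sum_{j=1}^q\big|p'_\lambda(|\beta_j|)-p'_\lambda(|\beta'_j|)\big|\,|v_j|
\le\frac{2\lambda}{\zeta_1}\|\bv\|^2 .
\]
As $2\lambda/\zeta_1<c$, this forces $\bv=0$. Thus, with probability tending
to one, there is only one candidate. By Lemma \ref{lem:stab} it is the unique
local minimizer, and $D_n(\epsilon)\to0$ as $\epsilon\to0$.
\end{proof}

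\begin{proof}[Proof of Corollary \ref{cor}]
We have $0\le g(\xi)\le\log2+|\xi|$, and $g',g'',g'''$ are bounded. The
matrix $\E[g''(\bX^T\btheta)\bX\bX^T]$ is positive definite and continuous on
the compact set $\bTheta$. This gives (C6). Condition (C7) holds because
$0<g'(\xi)\le e^\xi$ and $g''$ increases on $(-\infty,0]$. Finally,
$\lambda\to0$ and
$\sqrt n\lambda g'(\alpha_1-\lambda_0\zeta_1/\lambda)\le
\sqrt n\lambda e^{-\zeta_1\lambda_0/\lambda}\to0$, since
$\lambda_0/\lambda\gg\log n$. So (C8) holds, and
$\lambda_0=O(1)=o(\sqrt n\lambda)$.
\end{proof}

\end{document}
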